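\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\err}{\mathrm{err}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}

\title{A Short Proof of the Unified Error Exponents Theorem:\\
Sphere-Covering by Penalized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small
\begin{quote}
Consider a memoryless source with positive probabilities on a finite
alphabet $A$, a positive mass function on $A$, and a single-letter
distortion measure under which every letter has a reproduction at
distortion zero. Kontoyiannis and Sezer found the best error exponent
for covering $A^n$ by balls of fixed radius, when the total mass of the
centers is constrained. Their theorem contains the exponents of Marton
and of Hoeffding. We give a short proof that uses neither random coding
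nor the type-covering lemma. The set of centers is chosen to minimize
its mass plus a multiple of the logarithm of its (slightly padded)
error probability. Its mass is bounded by comparing it with the empty
set, and its error by comparing it with the sets having one more point.
A single counting estimate then gives both halves of the theorem. The
only facts quoted are the standard bounds on the number and the size of
type classes.
\end{quote}
}

\section{Introduction}

Fix a finite alphabet $A$, a distribution $P$ on $A$, a mass function
$M:A\to(0,\infty)$, and a distortion measure
$\rho:A\times A\to[0,\infty)$. As in \cite{KS}, our standing assumptions
are that $P$ charges every letter, and that every $a\in A$ has a letter
$z(a)\in A$ with $\rho(a,z(a))=0$.

For $y=(y_1,\ldots,y_n)\in A^n$, $C\subset A^n$ and $D\geq 0$, put
$$B(y,D)=\Big\{x\in A^n:\frac1n\sum_{i=1}^n\rho(x_i,y_i)\leq D\Big\},
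\qquad [C]_D=\bigcup_{y\in C}B(y,D).$$
The {\em mass} and the {\em error probability} of $C$ are
$$M^n(C)=\sum_{y\in C}\prod_{i=1}^nM(y_i),
\qquad \err(C)=1-P^n([C]_D).$$
The problem is to make the error probability as small as possible under
an exponential constraint on the mass. Kontoyiannis and Sezer \cite{KS}
determined the optimal exponent, by adapting the argument of Marton
\cite{marton}. Their set of centers is assembled from randomly generated
coverings of individual type classes. The purpose of this note is to
show that no such construction is needed. The following special case
suggests what to do instead.

\medskip

\noindent
{\em Example: Likelihood Ratio Tests. }

Let $\rho$ be Hamming distortion and let $D=0$, so that $[C]_D=C$.
If $P=P_1$ and $M=P_0$ are two positive distributions, then $M^n(C)$ and
$\err(C)$ are the two error probabilities of the test with critical
region $C$. The Neyman--Pearson way to find a good test is to minimize
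$M^n(C)+t\,\err(C)$ for some $t>0$. Adding a string to the minimizer
cannot improve it, so every string $y$ left out satisfies
$tP_1^n(y)\leq P_0^n(y)$. This inequality is all one needs in order to
bound the probability of the strings left out.

\medskip

We treat the general problem in the same way, except that we penalize
the {\em logarithm} of the error probability. In effect, this makes the
multiplier $t$ inversely proportional to the error of the minimizer. The
optimality condition then says that no ball contains much of the
uncovered set, {\em relative to the probability of that set}. It follows
that the types which are cheap to cover account for only about half of
the error, and this is enough to determine the exponent.

\section{Results}

We write $\log$ for the base-2 logarithm, $\ln$ for the natural one,
$H(\cdot)$ for entropy and $H(\cdot\|\cdot)$ for relative entropy. By
convention $\log 0=-\infty$ and $\inf\emptyset=\infty$. Let $\calC(R)$
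be the class of sequences $\{C_n\}$, $C_n\subset A^n$, with
$\limsup_n\frac1n\log M^n(C_n)\leq R$. The optimal error exponent is
$$E(R,D)=\sup_{\{C_n\}\in\calC(R)}\;
\liminf_{n\to\infty}-\frac1n\log\err(C_n).$$
It is described in terms of the rate function introduced in \cite{K01},
$$R(D;Q,M)=\inf_{(X,Y):\;X\sim Q,\;E\rho(X,Y)\leq D}
\big\{I(X;Y)+E[\log M(Y)]\big\},$$
where $Q$ is a distribution on $A$ and $I(X;Y)$ is mutual information.

\medskip

\noindent
{\em Theorem. }
Under the standing assumptions, for every $D\geq0$ and every real $R$,
$$E(R,D)=E^*(R,D),\qquad\mbox{where}\quad
E^*(R,D)=\inf_{Q\,:\,R(D;Q,M)>R}H(Q\|P).$$

\medskip

This is the theorem of \cite{KS}, where it is stated for $D<\max\rho$
and $R(D;P,M)<R<\log M(A)$. The proof below makes no use of these
restrictions. It applies also at the discontinuities of $E^*$ and when
$E^*=\infty$.

\medskip

\noindent
{\em Remarks. }

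{\em 1. Earlier proofs. }
The converse in \cite{KS} rests on the coding converse of \cite{K01},
on Stein's lemma, and on the continuity of the rate function. The direct
part rests on an extension to general $M$ of the type-covering lemma
\cite{berger}\cite[Lemma~2.4.1]{CK}. That extension is given in outline,
and it requires typical sequences, random selection, and the joint
uniform continuity of $R(D;Q,M)$ in $D$ and $Q$. For $M\equiv1$, the most
economical route known to us combines two estimates, both recorded by
Ingber and Kochman \cite[Prop.~1]{IK}. One is the type-covering lemma,
and the other bounds the part of a type class that can be covered with a
given number of balls. Here the first is dispensed with. We only count
the strings of a given type in one ball, and we use that count for both
halves of the theorem.

\medskip

{\em 2. Sources of the ideas. }
For $M\equiv1$, the count in our lemma is a crude form of estimates of
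Zhang, Yang and Wei \cite{ZYW}, and the same ratio is used by Merhav
\cite[Sec.~3]{merhav}. Our converse is the usual union bound based on
it, as in \cite{IK}. Averaging over permutations is the device behind
Ahlswede's covering lemma \cite{ahlswede}, where many permutations are
combined to cover a whole class; we take just one average. Trading cost
against the logarithm of what remains uncovered comes from the analysis
of greedy set covering \cite{johnson,stein,lovasz,chvatal}; see also
\cite{young}. Greedy codebooks have been used for one-shot lossy
compression in \cite{SYM}. The step we have not found elsewhere is to
read the error exponent directly from the optimality condition of a
single penalized minimizer.

\medskip

\noindent
{\em Example 1: Hypothesis Testing. }

In the setting of the Introduction, $R(0;Q,P_0)=-H(Q\|P_0)$. With
$R=-r$, the theorem gives Hoeffding's exponent \cite{hoeffding},
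$\inf\{H(Q\|P_1):H(Q\|P_0)<r\}$.

\medskip

\noindent
{\em Example 2: Lossy Data Compression. }

When $M\equiv1$, mass is cardinality and $R(D;Q,M)$ is the
rate-distortion function of $Q$. The theorem is then Marton's
\cite{marton}.

\medskip

\noindent
{\em Example 3: Measure Concentration. }

When $M=P$, the theorem describes how much of $A^n$ can lie within
distance $D$ of a set of exponentially small probability. This is the
converse concentration result of \cite[Cor.~3]{KS}.

\medskip

\noindent
{\em Extensions. }

{\em 1. Different alphabets. }
The centers may be strings over a second finite alphabet $\hat A$, with
$M$ defined on $\hat A$ and $z(a)\in\hat A$. In the proof, take
$N=(n+1)^{|A||\hat A|}$ and replace $|A|/n$ by $|\hat A|/n$.

\medskip

{\em 2. Universality. }
The sets used in our proof depend on $P$, whereas those of \cite{KS} do
not. A remark after the proof shows that the same argument also produces
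sets that achieve the exponent for all positive $P$ at once.

\section{Proof}

Fix $D$ and $R$, and abbreviate $B(y)=B(y,D)$, $R_D(Q)=R(D;Q,M)$ and
$E^*=E^*(R,D)$.

An {\em $n$-type} is a distribution $\nu$ whose values are multiples of
$1/n$. Its class $T_\nu$ consists of the strings of length $n$ with
empirical distribution $\nu$. Pairs $(x,y)\in A^n\times A^n$ are regarded
as strings over $A\times A$. Let $N=(n+1)^{|A|^2}$. On either of the
alphabets $A$ and $A\times A$ there are at most $N$ $n$-types, and each
satisfies
\begin{equation}
N^{-1}2^{nH(\nu)}\leq|T_\nu|\leq2^{nH(\nu)};
\label{eq:size}
\end{equation}
see \cite[Sec.~1.2]{CK}. For an $n$-type $Q$ on $A$, all strings in $T_Q$
have $P^n$-probability $2^{-n[H(Q)+H(Q\|P)]}$, so
\begin{equation}
N^{-1}2^{-nH(Q\|P)}\leq P^n(T_Q)\leq2^{-nH(Q\|P)}.
\label{eq:prob}
\end{equation}

For a distribution $J$ on $A\times A$ with marginals $J_X$ and $J_Y$, let
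$$F(J)=H(J_X)+H(J_Y)-H(J)+\sum_{b}J_Y(b)\log M(b).$$
Let $\calJ$ be the compact set of those $J$ with
$\sum_{a,b}J(a,b)\rho(a,b)\leq D$. The function $F$ is continuous, and
every $Q$ is the first marginal of some $J\in\calJ$ (take $Y=z(X)$).
Therefore
$$R_D(Q)=\min\{F(J):J\in\calJ,\ J_X=Q\}.$$

The one quantity we have to estimate is the largest fraction of a type
class that a ball can cover, per unit mass of its center:
$$b_n(Q)=\max_{y\in A^n}\frac{|B(y)\cap T_Q|}{|T_Q|\,M^n(y)}.$$

\medskip

\noindent
{\em Lemma. }
There is a sequence $\epsilon_n\to0$ such that, for all $n$ and all
$n$-types $Q$ on $A$,
$$2^{-n[R_D(Q)+\epsilon_n]}\leq b_n(Q)\leq2^{-n[R_D(Q)-\epsilon_n]}.$$

\medskip

\noindent
{\em Proof. }
Let $y$ have type $V$, and let $J$ be an $n$-type with $J_Y=V$. By
symmetry, the number of $x$ with $(x,y)\in T_J$ is the same for all
$y\in T_V$, so it equals $|T_J|/|T_V|$. Hence
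\begin{equation}
\frac{|B(y)\cap T_Q|}{|T_Q|\,M^n(y)}
=\sum_J\frac{|T_J|}{|T_Q|\,|T_V|\,M^n(y)},
\label{eq:count}
\end{equation}
where the sum is over the $n$-types $J\in\calJ$ with marginals $Q$ and
$V$. Since $\log M^n(y)=n\sum_bV(b)\log M(b)$, the bounds (\ref{eq:size})
place the term indexed by $J$ between $N^{-1}2^{-nF(J)}$ and
$N^22^{-nF(J)}$. In particular, $b_n(Q)\leq N^32^{-nR_D(Q)}$.

For the lower bound, take $J$ attaining $R_D(Q)$. In each row $a$, round
the entries $J(a,b)$ down to multiples of $1/n$, and add the total
removed to the entry $(a,z(a))$. The row sums $Q(a)$ are multiples of
$1/n$, so the result $J'$ is an $n$-type with $J'_X=Q$. The distortion has
not increased, so $J'\in\calJ$. No entry has changed by more than
$|A|/n$. As $F$ is uniformly continuous, $F(J')\leq R_D(Q)+\delta_n$,
where $\delta_n\downarrow0$ does not depend on $Q$. Choosing $y$ of type
$J'_Y$ and keeping only the term $J'$ in (\ref{eq:count}) gives
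$b_n(Q)\geq N^{-1}2^{-n[R_D(Q)+\delta_n]}$. Thus
$\epsilon_n=\delta_n+\frac3n\log N$ will do.
\qed

\bigskip

We begin with the {\em converse} part, $E(R,D)\leq E^*$.

Let $\{C_n\}\in\calC(R)$, and suppose that $R_D(Q)>R'>R$. (If there is no
such $Q$, then $E^*=\infty$.) The set where $R_D\leq R'$ is closed, being
the image of the compact set $\{J\in\calJ:F(J)\leq R'\}$ under
$J\mapsto J_X$. So if we choose $n$-types $Q_n\to Q$, then $R_D(Q_n)>R'$
for large $n$. By the union bound and the lemma, the fraction of
$T_{Q_n}$ covered by $C_n$ is then at most
$$b_n(Q_n)\,M^n(C_n)\leq2^{-n(R'-\epsilon_n)}M^n(C_n)\longrightarrow0.$$
Since $P^n$ is constant on $T_{Q_n}$, we have
$\err(C_n)\geq\frac12P^n(T_{Q_n})$ for large $n$. By (\ref{eq:prob}) and
the continuity of $H(\cdot\|P)$,
$$\limsup_{n\to\infty}-\frac1n\log\err(C_n)\leq H(Q\|P).$$
Taking the infimum over $Q$ gives the converse.

\bigskip

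We turn to the {\em direct} part, $E(R,D)\geq E^*$.

Put $L=2N\,2^{n(R+\epsilon_n)}$, and let $C_n$ minimize
$$\Phi(C)=M^n(C)+L\ln\big(e^{-n^2}+\err(C)\big)$$
over all $C\subset A^n$. Write $U=A^n\setminus[C_n]_D$ for the uncovered
set, and $u=e^{-n^2}+P^n(U)$.

Comparison with the empty set gives
$M^n(C_n)-Ln^2\leq\Phi(C_n)\leq\Phi(\emptyset)\leq L$. Thus
$M^n(C_n)\leq(n^2+1)L$, and $\{C_n\}\in\calC(R)$.

Comparison with $C_n\cup\{y\}$ gives
$0\leq M^n(y)+L\ln\big(1-P^n(U\cap B(y))/u\big)$. Since
$\ln(1-s)\leq-s$,
\begin{equation}
P^n(U\cap B(y))\leq\frac uL\,M^n(y)\qquad\mbox{for every }y\in A^n.
\label{eq:opt}
\end{equation}
Given an $n$-type $Q$, take $y$ attaining $b_n(Q)$, and average
(\ref{eq:opt}) over the strings $\pi y$, as $\pi$ runs through all
permutations of the $n$ coordinates. The right side is the same for all
$\pi$. For $x\in T_Q$, we have $x\in B(\pi y)$ exactly when
$\pi^{-1}x\in B(y)$, and $\pi^{-1}x$ is uniformly distributed on $T_Q$.
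So each $x\in U\cap T_Q$ is counted on the left for a fraction
$|B(y)\cap T_Q|/|T_Q|=b_n(Q)M^n(y)$ of the permutations. Cancelling
$M^n(y)$, we obtain
\begin{equation}
P^n(U\cap T_Q)\,b_n(Q)\leq\frac uL.
\label{eq:type}
\end{equation}

If $R_D(Q)\leq R$, then $b_n(Q)\geq2N/L$ by the lemma, and
(\ref{eq:type}) gives $P^n(U\cap T_Q)\leq u/(2N)$. If $R_D(Q)>R$, then
$P^n(T_Q)\leq2^{-nE^*}$ by (\ref{eq:prob}). Summing over the at most $N$
types, we get $P^n(U)\leq u/2+N2^{-nE^*}$, that is,
$$\err(C_n)\leq e^{-n^2}+2N\,2^{-nE^*}.$$
As $N$ is polynomial in $n$, it follows that
$\liminf_n-\frac1n\log\err(C_n)\geq E^*$, whether $E^*$ is finite or not.
The theorem is proved.
\qed

\bigskip

\noindent
{\em Remark. }
To obtain sets that do not depend on $P$, let $G$ be the union of the
classes $T_Q$ with $R_D(Q)\leq R$. If $G$ is empty, take $C_n=\emptyset$.
Otherwise run the direct part with $P^n$ replaced by the uniform
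distribution $\mu$ on $G$. The mass bound, (\ref{eq:opt}) and
(\ref{eq:type}) hold for any probability measure on $A^n$, and the types
with $R_D(Q)>R$ now contribute nothing. Hence $\mu(U)\leq e^{-n^2}$. For
$n>\ln|A|$ this is less than $|A|^{-n}$, so all of $G$ is covered. By
(\ref{eq:prob}), $\err(C_n)\leq N2^{-nE^*}$ for every positive $P$. In
this way type covering is recovered as a consequence of the argument.

\begin{thebibliography}{99}

\bibitem{ahlswede}
R.~Ahlswede.
\newblock Coloring hypergraphs: A new approach to multi-user source
coding, II.
\newblock {\em J. Combin. Inform. System Sci.}, 5:220--268, 1980.

\bibitem{berger}
T.~Berger.
\newblock {\em Rate Distortion Theory: A Mathematical Basis for Data
Compression}.
\newblock Prentice-Hall, Englewood Cliffs, NJ, 1971.

\bibitem{chvatal}
V.~Chv\'atal.
\newblock A greedy heuristic for the set-covering problem.
\newblock {\em Math. Oper. Res.}, 4:233--235, 1979.

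\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner.
\newblock {\em Information Theory: Coding Theorems for Discrete
Memoryless Systems}.
\newblock Academic Press, New York, 1981.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Asymptotically optimal tests for multinomial distributions.
\newblock {\em Ann. Math. Statist.}, 36:369--408, 1965.

\bibitem{IK}
A.~Ingber and Y.~Kochman.
\newblock The dispersion of lossy source coding.
\newblock arXiv:1102.2598, 2011.

\bibitem{johnson}
D.S. Johnson.
\newblock Approximation algorithms for combinatorial problems.
\newblock {\em J. Comput. System Sci.}, 9:256--278, 1974.

\bibitem{K01}
I.~Kontoyiannis.
\newblock Sphere-covering, measure concentration, and source coding.
\newblock {\em IEEE Trans. Inform. Theory}, 47:1544--1552, 2001.

\bibitem{KS}
I.~Kontoyiannis and A.D. Sezer.
\newblock A remark on unified error exponents: Hypothesis testing, data
compression and measure concentration.
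\newblock arXiv:math/0210055, 2002.

\bibitem{lovasz}
L.~Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
\newblock {\em Discrete Math.}, 13:383--390, 1975.

\bibitem{marton}
K.~Marton.
\newblock Error exponent for source coding with a fidelity criterion.
\newblock {\em IEEE Trans. Inform. Theory}, 20:197--199, 1974.

\bibitem{merhav}
N.~Merhav.
\newblock A universal random coding ensemble for sample-wise lossy
compression.
\newblock arXiv:2212.12208.

\bibitem{SYM}
S.~Saito, H.~Yagi, and T.~Matsushima.
\newblock Variable-length lossy compression allowing positive overflow
and excess distortion probabilities.
\newblock arXiv:1701.01800, 2017.

\bibitem{stein}
S.K. Stein.
\newblock Two combinatorial covering theorems.
\newblock {\em J. Combin. Theory Ser. A}, 16:391--397, 1974.

\bibitem{young}
N.E. Young.
\newblock Randomized rounding without solving the linear program.
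\newblock In {\em Proc. 6th ACM-SIAM Symposium on Discrete Algorithms},
pages 170--178, 1995.

\bibitem{ZYW}
Z.~Zhang, E.-H. Yang, and V.K. Wei.
\newblock The redundancy of source coding with a fidelity criterion,
Part~I: Known statistics.
\newblock {\em IEEE Trans. Inform. Theory}, 43:71--91, 1997.

\end{thebibliography}

\end{document}
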